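\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\per}{per}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}

\title{Optimal active subspaces for the product of independent Gaussian inputs, and the largest permanent of a matrix of given rank and norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The product of $d$ independent standard Gaussian inputs has no preferred gradient direction, and it has been used to motivate alternatives to derivative-based active subspaces. For every $1\le r\le d$, we determine the best choice of $r$ linear active variables for this model. One must split the inputs into $r$ groups whose sizes $d_1,\dots,d_r$ differ by at most one, and take a signed sum over each group. The share of variance explained is then $M_{d,r}=\prod_i d_i!/d_i^{d_i}$, which is at most $2^{r-d}$.

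This follows from a sharp matrix inequality: every complex $d\times d$ matrix $A$ of rank at most $r$ satisfies $|\per A|\le M_{d,r}\|A\|^d$, where $\|A\|$ is the operator norm. In particular, we solve, for orthogonal projections of all orders and ranks, the 1965 problem of Marcus and Minc of maximizing the permanent over a unitary orbit, and we find all the maximizers. The main tool is a Brascamp--Lieb inequality with a remainder that detects integrality. We also bound the variance explained by any $r$ active variables for Hermite basis functions, for functions of correlated Gaussian inputs with a large mean cross-partial derivative, and for possibly non-smooth functions of Gaussian scale mixtures that are odd in many inputs.

\medskip
\noindent\textbf{Keywords}: Active subspaces; Ridge approximation; Sobol' indices; Permanents; Brascamp--Lieb inequality.

\noindent\textbf{MSC}: 15A15, 41A63, 60E15, 49Q12.
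\end{abstract}

\section{Introduction}

Active subspace methods \cite{constantine14,zahm20} replace the $d$ inputs $\X$ of a model $f$ by $r$ linear combinations $\W^T\X$, and the model by its conditional expectation given these combinations. The quality of the reduction is the share of variance explained,
\begin{equation}\label{eq:share}
S(f,\W):=\frac{\Var\left[\E\left[f(\X)\,|\,\W^T\X\right]\right]}{\Var\left[f(\X)\right]}\, .
\end{equation}
Maximizing $S(f,\W)$ over $\W\in\R^{d\times r}$ is a non-convex problem \cite{constantine17}. In practice one uses the leading eigenvectors of a matrix built from $f$, most often $C=\E[\nabla f\,\nabla f^T]$.

Lamboni and Kucherenko \cite{lamboni26} point out that this approach fails for the product
\begin{equation}\label{eq:prod}
f_\times(\mathbf x):=x_1x_2\cdots x_d
\end{equation}
of independent standard Gaussian inputs, for which $C$ is the identity. This example leads them to a new method, based on the covariance matrix of the total sensitivity functionals. It also raises two questions that do not depend on any method:
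\begin{itemize}
\item how much of the variance of such an interaction can $r$ active variables explain?
\item which active variables achieve this amount?
\end{itemize}

Both are questions about permanents. If $P$ is the orthogonal projection onto the range of $\W$, then $S(f_\times,\W)=\per P$. Marcus and Minc \cite{marcus65} asked in 1965 for the maximum of $\per(U^*AU)$ over unitary matrices $U$, given a positive semidefinite matrix $A$; see the survey \cite{zhang16}. First-order conditions were derived in \cite{grone86}, and the order three was treated in \cite{drew89}. Our questions correspond to the case where $A$ is a projection.

The classical bound $|\per A|\le\|A\|^d$ \cite{marcus62,gurvits05} does not involve the rank, nor does its stability version \cite{berkowitz18}. The closest earlier result is due to Lavi \cite{lavi26a}, who showed that the largest permanent of a stochastic matrix of order $d$ and rank at most $r$ is the constant $M_{d,r}$ of Definition \ref{def:bal} below. He extended this to a bound in terms of absolute row or column sums \cite{lavi26b}. These results do not apply to our problem, because the absolute row sums of a projection can be much larger than one.

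This paper has two parts. In the first, we prove that $|\per A|\le M_{d,r}\|A\|^d$ for every complex matrix of rank at most $r$, and we characterize the projections that attain equality. A doubly stochastic matrix has norm one, so this inequality contains the doubly stochastic case of Lavi's bound. In the second part, we answer the two questions above for all $d$ and $r$. We then derive upper bounds on (\ref{eq:share}) for other functions and for some non-independent inputs.

Our starting point is Ball's treatment of the sections of a cube \cite{ball89}, which applies the Brascamp--Lieb inequality either on a subspace or on its orthogonal complement. Heat-flow inequalities of this kind were first used for permanents, to our knowledge, in \cite{carlen06}. For permanents as for cubes, Ball's scheme is sharp when $r$ divides $d$ or $2r\ge d$. In the other cases it behaves as if groups could have the fractional size $d/r$. The new step is to remove this loss. We attach an integer-valued random variable to each input and show that, at a maximizer, its mean is the possibly fractional group size. Such a variable must fluctuate when its mean is not an integer, and we bound the Brascamp--Lieb deficit from below by these fluctuations.

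Section \ref{sec:pre} relates explained variances to permanents. Section \ref{sec:per} contains the matrix inequality, and Section \ref{sec:opt} gives the optimal active variables. General functions and non-independent inputs are considered in Section \ref{sec:dep}. Section \ref{sec:ill} gives illustrations and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Throughout, $1\le r\le d$, and a projection is a complex matrix with $P=P^*=P^2$. The permanent is $\per A:=\sum_\sigma\prod_jA_{j,\sigma(j)}$, summed over all permutations. We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the operator norm.

\subsection{Permanents and products of linear forms}

Let $Z$ be a standard complex Gaussian vector, so that $\E[ZZ^*]=I$. For a polynomial $F$, put $\|F\|^2:=\E|F(Z)|^2$. This norm is invariant under unitary changes of variables, and the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. For $B_1,B_2\in\C^{d\times r}$, Wick's formula reads
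\begin{equation}\label{eq:wick}
\per(B_1B_2^*)=\E\left[\prod_{j=1}^d(B_1Z)_j\,\overline{(B_2Z)_j}\right] .
\end{equation}

A projection of order $d$ and rank $r$ can be written $P=VV^*$ with $V\in\C^{d\times r}$ and $V^*V=I$. Equivalently, it is given by $d$ linear forms $\ell_j(z):=(Vz)_j$ on $\C^r$ with $\sum_j|\ell_j(z)|^2=|z|^2$. We set
\[
F:=\prod_{j=1}^d\ell_j,\qquad c_j:=P_{j,j}\in[0,1],\qquad p_j:=1/c_j\, .
\]
Then $\per P=\|F\|^2$ and $\sum_jc_j=r$. The permanent is positive if and only if every $c_j$ is positive.

\subsection{Variance explained by active variables}

\begin{assump}[A1]
The inputs $X_1,\dots,X_d$ are independent standard Gaussian variables.
\end{assump}

Under (A1), let $h_\alpha$ be the orthonormal Hermite polynomials. The Bargmann transform \cite{bargmann61} is the isometry $f\mapsto\widehat f$ that sends $h_\alpha$ to $z^\alpha/\sqrt{\alpha!}$. It sends $e^{a\cdot x-|a|^2/2}$ to $e^{a\cdot z}$ for $a\in\R^d$.

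\begin{lemma}\label{lem:barg}
Assume (A1), and let $\W\in\R^{d\times r}$ have orthonormal columns. For every square-integrable $f$,
\[
\E\left[\left(\E\left[f(\X)\,|\,\W^T\X\right]\right)^2\right]=\|\widehat f\circ\W\|^2 .
\]
In particular, $S(f_\times,\W)=\per(\W\W^T)$.
\end{lemma}

\begin{proof}
On the functions $e^{a\cdot x-|a|^2/2}$, which span a dense subspace, conditioning replaces $a$ by $\W\W^Ta$. The transform of the conditional expectation is therefore $\widehat f(\W\W^Tz)$. Since $\W^TZ$ is standard in $\C^r$, the first claim follows. The second is (\ref{eq:wick}).
\end{proof}

\section{Permanents of matrices of given rank}\label{sec:per}

\begin{defi}\label{def:bal}
Let $d_1,\dots,d_r$ be positive integers with sum $d$ that differ by at most one, and put
\[
M_{d,r}:=\prod_{i=1}^r\frac{d_i!}{d_i^{\,d_i}}\, .
\]
A projection is called balanced if it equals $\sum_{i=1}^rv_iv_i^*$, where the vectors $v_i$ have disjoint supports of sizes $d_i$ and the nonzero entries of $v_i$ have modulus $d_i^{-1/2}$.
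\end{defi}

A balanced projection has permanent $M_{d,r}$. If $k\ge1$ is the integer with $kr<d\le(k+1)r$, then passing from $d-1$ to $d$ enlarges one group from size $k$ to size $k+1$. Hence
\begin{equation}\label{eq:rec}
M_{d,r}=\left(\frac{k}{k+1}\right)^kM_{d-1,r}\, .
\end{equation}
In particular $M_{d,r}\le2^{r-d}$, with equality when $d\le2r$.

\begin{theorem}\label{theo:main}
Let $1\le r\le d$.

(i) Every projection $P$ of order $d$ and rank $r$ satisfies $\per P\le M_{d,r}$. Equality holds if and only if $P$ is balanced.

(ii) Every matrix $A\in\C^{d\times d}$ of rank at most $r$ satisfies
\[
|\per A|\le M_{d,r}\,\|A\|^d .
\]
\end{theorem}

The proof is an induction on $d$. Section \ref{sec:deg} shows that the induction step succeeds when a maximizer has a sufficiently small diagonal entry. Section \ref{sec:bl} gives the inequalities that force such an entry to exist.

\subsection{Partial degrees of a maximizer}\label{sec:deg}

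Let $P$ have a positive diagonal, and fix $j$. The form $x_j:=\ell_j/\sqrt{c_j}$ has norm one, so there are unitary coordinates $(x,y)\in\C\times\C^{r-1}$ with $x=x_j$. Since $x$ divides $F$, we can write $F=\sum_{n=1}^dx^nF_n(y)$.

\begin{defi}
The $j$-th partial degree of $P$ is the random integer $N_j\ge1$ with
\[
\mathbb P(N_j=n):=\frac{n!\,\|F_n\|^2}{\|F\|^2}\, .
\]
\end{defi}

For a balanced projection, both $N_j$ and $p_j$ equal the size of the group containing $j$.

\begin{lemma}\label{lem:max}
Assume that $P$ maximizes the permanent among projections of order $d$ and rank $r$.

(i) For every $j$, $\E[N_j]=p_j$.

(ii) If $p_j>1$, there is a projection $P'$ of order $d-1$ and rank $r$ such that
\[
\per P\le\left(1-\frac1{p_j}\right)^{p_j-1}\per P' .
\]
The inequality is strict unless $N_j$ is constant.
\end{lemma}

\begin{proof}
Since $\per P\ge M_{d,r}>0$, the diagonal of $P$ is positive. Write $c=c_j$ and $N=N_j$. Then $\sum_{i\ne j}|\ell_i(x,y)|^2=(1-c)|x|^2+|y|^2$. If $c=1$, the other forms do not depend on $x$, so $N=1$ and (i) holds.

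If $c<1$, the forms
\begin{equation}\label{eq:del}
\ell_i'(x,y):=\ell_i\left(x/\sqrt{1-c},\,y\right),\qquad i\ne j,
\end{equation}
define a projection $P'$ of order $d-1$ and rank $r$. For $0<a<1$, the forms $\sqrt a\,x$ and $\ell_i'(\sqrt{1-a}\,x,y)$, $i\ne j$, define a projection of order $d$ and rank $r$. Its permanent is
\[
\frac ac\;\E\left[\left(\frac{1-a}{1-c}\right)^{N-1}\right]\per P\, .
\]
The derivative vanishes at $a=c$. This gives $1/c=(\E[N]-1)/(1-c)$, which is (i).

Expanding $\prod_{i\ne j}\ell_i'$ in powers of $x$, we find
\[
\per P'=\E\left[\frac1{cN(1-c)^{N-1}}\right]\per P\, .
\]
The function of $N$ in the brackets is strictly convex. Jensen's inequality and (i) give (ii).
\end{proof}

Point (i) is a form of the first-order condition of \cite{grone86}.

\subsection{Brascamp--Lieb bounds}\label{sec:bl}

We use the geometric Brascamp--Lieb inequality \cite{ball89,barthe98,lehec14} in its Gaussian form, with $\C^n$ identified with $\R^{2n}$. Let $y_j$ be linear forms of norm one on $\C^n$, and let $q_j>0$ satisfy $\sum_jq_j|y_j(z)|^2=|z|^2$. Then, for measurable $\varphi_j\ge0$,
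\begin{equation}\label{eq:bl}
\E\left[\prod_j\varphi_j(y_j(Z))^{q_j}\right]\le\prod_j\left(\E\left[\varphi_j(y_j(Z))\right]\right)^{q_j}.
\end{equation}
Applied on the kernel of $P$, it gives the following bound.

\begin{prop}\label{prop:two}
Let $P$ be a projection of order $d$ and rank $r<d$, with $c_j>1/2$ for all $j$. Then $\per P<2^{r-d}$.
\end{prop}

\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

Applied on the range of $P$, with $\varphi_j(x)=|x|^{2p_j}$, inequality (\ref{eq:bl}) gives
\begin{equation}\label{eq:psi}
\log\per P\le\sum_{j=1}^d\psi(c_j),\qquad\psi(c):=\log c+c\log\Gamma(1+1/c)\, .
\end{equation}
This is an equality for balanced projections, but it is too weak when the $p_j$ are not integers. The next lemma measures the excess. Let $\Lambda_k$ be the affine function that agrees with $\psi$ at $1/k$ and $1/(k+1)$, and put
\[
\delta_k(p):=\frac{(p-k)(k+1-p)}{p\,k(k+1)}\quad\text{if }k\le p\le k+1,\qquad\delta_k(p):=0\quad\text{otherwise}.
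\]

\begin{lemma}\label{lem:gap}
For every integer $k\ge2$ and every real $p\ge1$,
\[
\psi(1/p)\le\Lambda_k(1/p)+0.255\,\delta_k(p)\, .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:gap}.
\end{proof}

The key estimate says that, under the first-order condition, (\ref{eq:psi}) has a remainder larger than this excess.

\begin{prop}\label{prop:rem}
Let $k\ge2$ be an integer. Let $P$ be a projection with positive diagonal such that $\E[N_j]=p_j\le k+1$ for all $j$. Then
\[
\log\per P\le\sum_{j=1}^d\left[\psi(c_j)-0.26\,\delta_k(p_j)\right] .
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:rem}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}

\emph{Point (i).} We argue by induction on $d$, for all ranks at once. If $d=r$, then $P=I$ and there is nothing to prove. Let $d>r$, and let $k\ge1$ satisfy $kr<d\le(k+1)r$. By compactness there is a maximizer $P$, and $\per P\ge M_{d,r}$. We must show that $P$ is balanced.

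We claim that $p_j\ge k+1$ for some $j$. Suppose instead that all $p_j<k+1$. If $k=1$, Proposition \ref{prop:two} gives $\per P<2^{r-d}=M_{d,r}$, a contradiction. Let $k\ge2$. Since $\sum_jc_j=r<d/k$, some $p_j$ lies strictly between $k$ and $k+1$, so that $\sum_j\delta_k(p_j)>0$. Lemma \ref{lem:max}(i), Proposition \ref{prop:rem} and Lemma \ref{lem:gap} then give
\[
\log\per P<\sum_{j=1}^d\Lambda_k(c_j)\, .
\]
As $\Lambda_k$ is affine, the right-hand side depends only on $d$ and $r$. Evaluating it at a balanced projection, whose diagonal entries are $1/k$ or $1/(k+1)$, shows that it equals $\log M_{d,r}$. This is again a contradiction, and the claim is proved.

Take $j$ with $p_j\ge k+1$. The function $p\mapsto(1-1/p)^{p-1}$ is strictly decreasing. By Lemma \ref{lem:max}(ii), the induction hypothesis and (\ref{eq:rec}),
\[
M_{d,r}\le\per P\le\left(1-\frac1{p_j}\right)^{p_j-1}M_{d-1,r}\le M_{d,r}\, .
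\]
Thus $\per P=M_{d,r}$, $p_j=k+1$, and $N_j$ is constant and equal to $k+1$. This means that $F=x^{k+1}F_{k+1}(y)$. By unique factorization, exactly $k+1$ of the forms $\ell_i$ are multiples of $x$, and the others depend only on $y$. After a permutation of the indices,
\[
P=vv^*\oplus P'',
\]
where $v\in\C^{k+1}$ is a unit vector and $P''$ is a projection of order $d-k-1$ and rank $r-1$. The second summand is absent if $r=1$.

Each summand must be a maximizer. Since $\per(vv^*)=(k+1)!\prod_i|v_i|^2$, the entries of $v$ have equal moduli. By induction $P''$ is balanced. Its groups have size $k$ or $k+1$, because $k(r-1)\le d-k-1\le(k+1)(r-1)$. Hence $P$ is balanced.

\medskip
\emph{Point (ii).} We may assume that $\|A\|=1$. Write $A=V_1DV_2^*$, where $V_1,V_2\in\C^{d\times r}$ have orthonormal columns and $D$ is diagonal with entries in $[0,1]$. Let $F^{(1)},F^{(2)}$ be the corresponding products of linear forms. The substitution $z\mapsto Dz$ does not increase the modulus of any coefficient of a polynomial. By (\ref{eq:wick}), the Cauchy--Schwarz inequality and (i),
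\[
|\per A|\le\|F^{(1)}\circ D\|\,\|F^{(2)}\|\le\|F^{(1)}\|\,\|F^{(2)}\|\le M_{d,r}\, .
\]
\qed

\begin{rem}
The projections of order $d$ and rank $r$ form a single unitary orbit, so point (i) solves the Marcus--Minc problem for the spectra contained in $\{0,1\}$. The maximizers have a constant diagonal only when $r$ divides $d$.
\end{rem}

\section{Optimal active subspaces for independent Gaussian inputs}\label{sec:opt}

\begin{theorem}\label{theo:opt}
Assume (A1). For every $1\le r\le d$,
\[
\max_{\W\in\R^{d\times r}}S(f_\times,\W)=M_{d,r}\, .
\]
The maximum is attained if and only if the active variables span the same space as
\[
\sum_{j\in u_1}\varepsilon_jX_j,\quad\dots,\quad\sum_{j\in u_r}\varepsilon_jX_j,
\]
for some signs $\varepsilon_j=\pm1$ and some partition $u_1,\dots,u_r$ of the inputs into groups whose sizes differ by at most one.
\end{theorem}

\begin{proof}
The share $S(f_\times,\W)$ depends only on the range of $\W$. Apply Lemma \ref{lem:barg} and Theorem \ref{theo:main}(i) to the real projection onto this range. A range of dimension less than $r$ is not optimal, since $M_{d,r}$ is strictly increasing in $r$ by (\ref{eq:rec}).
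\end{proof}

In particular, every proper subspace leaves at least half of the variance unexplained, and discarding $s$ directions leaves at least the fraction $1-2^{-s}$. A similar bound holds for each function of the polynomial chaos basis.

\begin{corollary}\label{coro:herm}
Assume (A1). Let $\alpha_1,\dots,\alpha_d$ be positive integers with sum $n$. For $1\le r\le d$,
\[
\max_{\W\in\R^{d\times r}}S(h_\alpha,\W)\le M_{n,r}\prod_{j=1}^d\frac{\alpha_j^{\alpha_j}}{\alpha_j!}\, .
\]
Equality holds if and only if the $\alpha_j$ can be split into $r$ groups whose sums differ by at most one.
\end{corollary}

\begin{proof}
We may take $\W$ with orthonormal columns. With $\ell_j(z)=(\W z)_j$, Lemma \ref{lem:barg} gives $S(h_\alpha,\W)=\|\prod_j\ell_j^{\alpha_j}\|^2/\alpha!$. Replace each $\ell_j$ by $\alpha_j$ copies of $\ell_j/\sqrt{\alpha_j}$. This defines a projection of order $n$ and rank $r$, and Theorem \ref{theo:main}(i) gives the bound.

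In case of equality this projection is balanced, and the copies of a given form belong to the same group. This yields the required splitting. Conversely, given such a splitting $u_1,\dots,u_r$, the active variables $\sum_{j\in u_i}\sqrt{\alpha_j}\,X_j$ lead to a balanced projection.
\end{proof}

\section{General functions and non-independent inputs}\label{sec:dep}

\subsection{A derivative-based lower bound on the error}

First-order derivatives give upper bounds on the error $1-S(f,\W)$ \cite{constantine14,zahm20}. Theorem \ref{theo:main} turns cross-partial derivatives into lower bounds that hold for all $\W$ at once.

Let $\X\sim\mathcal N(0,\Sigma)$, with $\Sigma$ invertible and density $\rho$. For a set $u$ of $n$ inputs, put $\partial_u:=\prod_{j\in u}\partial/\partial x_j$ and $H_u:=(-1)^n\partial_u\rho/\rho$. Let $\Theta_u$ be the principal submatrix of $\Sigma^{-1}$ indexed by $u$. For a non-constant square-integrable $f$ and $r<n$, define
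\[
\eta:=\frac{\left(\E[f(\X)H_u(\X)]\right)^2}{\Var[f(\X)]\,\per\Theta_u}\, ,\qquad\zeta:=M_{n,r}\frac{\|\Theta_u\|^n}{\per\Theta_u}\, .
\]
When $f$ has square-integrable derivatives up to order $n$, integration by parts gives $\E[fH_u]=\E[\partial_uf]$. Under (A1), $\per\Theta_u=1$ and $\zeta=M_{n,r}$.

\begin{corollary}\label{coro:der}
In this setting, if $\eta\ge\zeta$, then every $\W\in\R^{d\times r}$ satisfies
\[
1-S(f,\W)\ge\left(\sqrt{\eta(1-\zeta)}-\sqrt{\zeta(1-\eta)}\right)^2 .
\]
Under (A1), the bound is attained by some $f$ and $\W$, for all $r<n$ and all $\eta\in[\zeta,1]$.
\end{corollary}

\begin{proof}
Work with the standard vector $\Sigma^{-1/2}\X$, and let $P$ be the projection onto the range of $\Sigma^{1/2}\W$. The Bargmann transform of $\rho(\X-a)/\rho(\X)$ is $\exp(a\cdot\Sigma^{-1/2}z)$. Differentiating in $a$ gives $\widehat H_u(z)=\prod_{j\in u}(\Sigma^{-1/2}z)_j$.

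By (\ref{eq:wick}) and Lemma \ref{lem:barg}, $H_u$ has variance $\per\Theta_u$. The variance of its conditional expectation is the permanent of the principal submatrix of $\Sigma^{-1/2}P\Sigma^{-1/2}$ indexed by $u$. This submatrix has rank at most $r$ and norm at most $\|\Theta_u\|$. Theorem \ref{theo:main}(ii) gives $S(H_u,\W)\le\zeta$.

In the space of centered square-integrable variables, $H_u$ therefore makes an angle of at least $\arccos\sqrt\zeta$ with the functions of $\W^T\X$. It makes the angle $\arccos\sqrt\eta$ with the line spanned by $f-\E[f]$. The triangle inequality for angles gives
\[
1-S(f,\W)\ge\sin^2\left(\arccos\sqrt\zeta-\arccos\sqrt\eta\right),
\]
which is the stated bound. Under (A1), take $\W$ optimal for $H_u=\prod_{j\in u}x_j$, and take $f$ on the segment joining $H_u$ to its conditional expectation. All the inequalities are then equalities.
\end{proof}

\subsection{Odd functions of Gaussian scale mixtures}

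Products of even and odd factors are discussed in \cite[Section 4.3]{lamboni26} as a class on which derivative-based directions are uninformative. We show that many odd factors rule out every reduction to a few linear variables, for the following inputs. Neither smoothness nor a product structure is needed.

\begin{assump}[A2]
$X_j=\varsigma_j\xi_j$ for all $j$, where $\xi$ is a standard Gaussian vector and $\varsigma$ is an independent random vector with positive entries and an arbitrary joint law.
\end{assump}

This covers (A1), independent centered Laplace or logistic inputs, and the spherical Student distribution, whose components are dependent.

\begin{prop}\label{prop:odd}
Assume (A2), and let $\W\in\R^{d\times r}$.

(i) If $f_\times(\X)$ is square-integrable, then $S(f_\times,\W)\le M_{d,r}$.

(ii) If $f$ has finite positive variance and is odd in each of $n\ge r$ of its variables, then
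\[
S(f,\W)\le\prod_{i=r+1}^n\max\left(\frac12,\frac ri\right)\le2^{2r-1-n}.
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:odd}.
\end{proof}

\section{Illustrations}\label{sec:ill}

\subsection{The product of ten inputs}

Under (A1) with $d=10$, Theorem \ref{theo:opt} gives the following optimal shares.
\begin{center}
\begin{tabular}{c|ccccc}
$r$&1&2&3&4&$5\le r\le10$\\\hline
group sizes&10&5, 5&4, 3, 3&3, 3, 2, 2&1 or 2\\
$M_{10,r}$&$3.63\cdot10^{-4}$&$1.47\cdot10^{-3}$&$1/216$&$1/81$&$2^{r-10}$
\end{tabular}
\end{center}

The derivative-based matrix is $C=I$, so every subspace is a leading eigenspace. The proper coordinate subspaces explain none of the variance.

Every total sensitivity functional of $f_\times$ equals $f_\times$ itself. All entries of the sensitivity-based matrix of \cite{lamboni26} are thus equal to one, and its leading eigenvector is proportional to $(1,\dots,1)$. By Theorem \ref{theo:opt}, this direction is exactly optimal for $r=1$. The other eigenvalues are zero, although more than $99.9\%$ of the variance remains unexplained. The trailing eigenvalues of this matrix therefore cannot serve as an error estimate.

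\subsection{The first case that needs the remainder}

The smallest pair with $2r<d$ and $r$ not dividing $d$ is $(d,r)=(5,2)$. For a constant diagonal, (\ref{eq:psi}) only gives $\per P\le0.1131$. The forms $(z_1+\omega^jz_2)/\sqrt5$, with $\omega=e^{2\pi i/5}$, have this diagonal and give $48/625=0.0768$. The true maximum is $M_{5,2}=1/9$, reached with groups of sizes two and three.

\section{Conclusion}\label{sec:con}

We have found the largest permanent of a complex matrix of given order, rank and operator norm, and all the projections that attain it. This gives the optimal active subspaces, in every dimension, for the product of independent standard Gaussian inputs. The difficulty that this model poses is intrinsic: with fewer than $d$ linear active variables, no method explains more than half of its variance. For correlated Gaussian inputs and for Gaussian scale mixtures, we have obtained bounds on the explained variance, but not the exact optimum.

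Two questions are left open. The Marcus--Minc problem for a general spectrum is not addressed here. We also do not know whether the bound of Proposition \ref{prop:odd}(ii) can be lowered to $2^{r-n}$.

\begin{appendices}

\section{Proof of Proposition \ref{prop:two}}\label{app:two}

We first show that
\begin{equation}\label{eq:int}
J(p):=\int_0^\infty|1-t/p|^pe^{-t}\,dt<\frac12\qquad\text{for }p>2 .
\end{equation}
We use the method of distribution functions of Nazarov and Podkorytov \cite{nazarov00}. Put $h(u):=|1-u|e^{-u}$ for $u\ge0$. For $0<y<1$, let $H(y)$ be the length of $\{h>y\}$. Let $H_0(y):=\frac12\log(1/y)$ be the same quantity for $e^{-2u}$. Then
\[
J(p)-\frac12=p\int_0^\infty\left(h(u)^p-e^{-2pu}\right)du=p^2\int_0^1y^{p-1}\left(H(y)-H_0(y)\right)dy\, .
\]
A direct computation gives $J(2)=1/2$, so $\int_0^1y(H-H_0)\,dy=0$.

We have $h(u)<e^{-2u}$ on $(0,1]$ and $h\le e^{-2}$ on $[1,\infty)$. Hence $H<H_0$ on $[e^{-2},1)$. For $y<e^{-2}$, the equation $h=y$ has three roots $u_1<1<u_2<2<u_3$, and $H=u_1-u_2+u_3$. Each of these three terms decreases with $y$. Moreover $|h'(u_3)|=(u_3-2)e^{-u_3}<y$, so $H'(y)<-1/y<H_0'(y)$. Thus $H-H_0$ is strictly decreasing on $(0,e^{-2})$.

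It follows that $H-H_0$ changes sign exactly once, from positive to negative, at some $y_0$. For $p>2$,
\[
\int_0^1y^{p-1}(H-H_0)\,dy=\int_0^1y\left(y^{p-2}-y_0^{p-2}\right)(H-H_0)\,dy<0,
\]
which proves (\ref{eq:int}).

Now $Q:=I-P$ is a projection of rank $d-r\ge1$, with diagonal $q_j=1-c_j<1/2$. Write its linear forms as $\sqrt{q_j}\,y_j$, with $y_j$ of norm one. Expanding over the principal submatrices $Q_u$ and using (\ref{eq:wick}), we get
\[
\per P=\sum_{u\subseteq\{1,\dots,d\}}(-1)^{|u|}\per Q_u=\E\left[\prod_{j:\,q_j>0}\left(1-q_j|y_j(Z)|^2\right)\right].
\]
Each $|y_j(Z)|^2$ is a standard exponential variable. Taking absolute values and applying (\ref{eq:bl}) and (\ref{eq:int}) gives
\[
\per P\le\prod_{j:\,q_j>0}J(1/q_j)^{q_j}<2^{-\sum_jq_j}=2^{r-d}.
\]
\qed

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

With $p=1/c$ and $T(p):=\sum_{i\ge1}(p+i)^{-2}$, differentiation gives $\psi''(c)=-p^2+p^3T(p)$. The standard bounds for the trigamma function \cite{alzer97} read
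\[
\frac1p-\frac1{2p^2}+\frac1{6p^3}-\frac1{30p^5}<T(p)<\frac1p\, .
\]
The upper bound shows that $\psi$ is concave. Hence $\psi(1/p)\le\Lambda_k(1/p)$ for $p\notin(k,k+1)$. The lower bound gives
\begin{equation}\label{eq:second}
-\psi''(c)\le\frac1{2c}-\frac3{20}\qquad\text{for }0<c\le1/2 .
\end{equation}

Let $k<p<k+1$. By the Hermite--Genocchi formula for the error of linear interpolation,
\[
\psi(1/p)-\Lambda_k(1/p)=\frac12\left(\frac1k-\frac1p\right)\left(\frac1p-\frac1{k+1}\right)\E\left[-\psi''(\bar c)\right],
\]
where $\bar c$ is a convex combination of $1/k$, $1/p$ and $1/(k+1)$ with weights uniform on the simplex. By convexity, $\E[1/\bar c]\le(2k+1+p)/3$. Using (\ref{eq:second}), we obtain
\[
\psi(1/p)-\Lambda_k(1/p)\le\frac{\delta_k(p)}{2p}\left(\frac{2k+1+p}6-\frac3{20}\right)=\frac{\delta_k(p)}{12}\left(1+\frac{2k+0.1}p\right).
\]
Since $p>k\ge2$, the right-hand side is at most $\frac{3.05}{12}\,\delta_k(p)\le0.255\,\delta_k(p)$.
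\qed

\section{Proof of Proposition \ref{prop:rem}}\label{app:rem}

Put $\Delta:=\sum_j\psi(c_j)-\log\per P$. For $t\in[0,1]$ we write $\tau:=1-t$. Below, $g,g'$ are independent standard complex Gaussian variables, $G_n$ is a Gamma variable of shape $n$ and scale one, and $\langle a,b\rangle:=\sum_ja_j\overline{b_j}$.

\subsection*{Step 1: an exact formula for the deficit}

We follow the stochastic proof of the Brascamp--Lieb inequality \cite{lehec13,lehec14}, based on F\"ollmer's drift \cite{follmer85}, and we keep the term that it discards.

Let $(Z_t)_{0\le t\le1}$ be a Brownian motion in $\C^r$ under $\mathbb P$, with $\E[Z_tZ_t^*]=tI$. Let $\Q$ have density $|F(Z_1)|^2/\per P$ with respect to $\mathbb P$. For $p\ge1$ and $y\ge0$, put
\[
L_p(y):=\E\left|\sqrt y+g\right|^{2p},\qquad\beta_{p,t}(y):=\frac1\tau\,\frac{L_p'(y/\tau)}{L_p(y/\tau)}\, .
\]
Consider the functions
\[
\Phi_0(t,z):=\frac{\E|F(z+\sqrt\tau Z)|^2}{\per P},\qquad\Phi_j(t,z):=\E\left|x_j(z)+\sqrt\tau g\right|^{2p_j}=\tau^{p_j}L_{p_j}\left(\frac{|x_j(z)|^2}\tau\right).
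\]
They solve the backward heat equation. Put $v_j(t):=\bar\partial\log\Phi_j(t,Z_t)\in\C^r$ for $0\le j\le d$, where $\bar\partial$ is the gradient in $\bar z$. By Girsanov's theorem, $Z_t$ has drift $v_0(t)$ under $\Q$. It\^o's formula then gives
\begin{equation}\label{eq:ito}
\E_\Q\left[\log\Phi_j(1,Z_1)\right]-\log\Phi_j(0,0)=\int_0^1\E_\Q\left[2\,\mathrm{Re}\langle v_j,v_0\rangle-|v_j|^2\right]dt\, .
\end{equation}

To justify (\ref{eq:ito}), first work on $[0,1-\epsilon]$. There the $\Phi_j$ are smooth with derivatives of polynomial growth, and they are bounded below, since $\Phi_0\ge\tau^d$ and $\Phi_j\ge\tau^{p_j}$. Next, $\log\Phi_j(t,Z_t)$ lies between the $\mathbb P$-martingales $\E[\log\Phi_j(1,Z_1)\,|\,Z_t]$ and $\Phi_j(t,Z_t)$. It is therefore bounded in every $L^q(\mathbb P)$, $q<\infty$, and we may let $\epsilon\to0$.

Define $b(t)\in\C^d$ by
\[
b_j(t):=\ell_j(Z_t)\,\beta_{p_j,t}\left(|x_j(Z_t)|^2\right).
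\]
For $j\ge1$ we have $c_jv_j=b_jV^*e_j$, where $e_j$ is the $j$-th basis vector. Hence $\sum_{j\ge1}c_jv_j=V^*b$ and $c_j|v_j|^2=|b_j|^2$. Also,
\[
\sum_{j\ge1}c_j\log\Phi_j(1,z)=\log|F(z)|^2-\sum_j\log c_j,\qquad\Phi_j(0,0)=\Gamma(1+p_j),\qquad\Phi_0(0,0)=1 .
\]
From (\ref{eq:ito}) for $j=0$, subtract the identities for $j\ge1$ with weights $c_j$. This gives
\begin{equation}\label{eq:deficit}
\Delta=\int_0^1\E_\Q\left|b(t)-Vv_0(t)\right|^2dt\, .
\end{equation}

\subsection*{Step 2: a test vector in the kernel of $P$}

In this step the forms are evaluated at $Z_1$. Put
\[
a:=\left(1/\overline{\ell_1},\dots,1/\overline{\ell_d}\right)^T,\qquad w:=(I-P)a\, .
\]
These vectors are square-integrable under $\Q$, because each $F/\ell_j$ is a polynomial. Since $w$ is orthogonal to the range of $V$, (\ref{eq:deficit}) implies that, for every bounded weight $\lambda_t\ge0$,
\begin{equation}\label{eq:test}
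\Delta\ge\int_0^1\left(2\lambda_t\,\mathrm{Re}\,\E_\Q\langle b(t),w\rangle-\lambda_t^2\,\E_\Q|w|^2\right)dt\, .
\end{equation}

Both expectations can be expressed through the partial degrees. In the coordinates $(x,y)$ with $x=x_j$, we have $\partial_x\ell_i=P_{i,j}/\sqrt{c_j}$. Therefore
\[
\ell_j\overline{w_j}=1-\ell_j\sum_i\frac{P_{i,j}}{\ell_i}=1-\frac1{p_j}\,\frac{x\,\partial_xF}F\, .
\]
Multiply by $|F|^2$, expand $F=\sum_nx^nF_n(y)$, and integrate over the argument of $x$. The cross terms vanish, and we obtain
\begin{equation}\label{eq:one}
\E_\Q\left[\varphi(|x_j|^2)\,\ell_j\overline{w_j}\right]=\sum_{n\ge1}\mathbb P(N_j=n)\left(1-\frac n{p_j}\right)\E\left[\varphi(G_{n+1})\right].
\end{equation}
This holds for bounded $\varphi$ and for $\varphi(y)=p_j/y$. Since $|w|^2=\langle a,w\rangle$, the latter choice gives
\begin{equation}\label{eq:ww}
\E_\Q|w|^2=\sum_j\E\left[\left(1-\frac{N_j}{p_j}\right)\frac{p_j}{N_j}\right].
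\end{equation}

Let $0<t<1$. Under $\Q$ and given $Z_1$, the process is a Brownian bridge. Thus $x_j(Z_t)$ has the law of $Y:=tx+\sqrt{t\tau}\,g$, where $x=x_j(Z_1)$. For every bounded measurable $\beta$,
\begin{equation}\label{eq:bridge}
\E\left[Y\beta(|Y|^2)\right]=tx\;\E\left[\beta\left(|Y|^2+t\tau|g'|^2\right)\right].
\end{equation}
Indeed, for $\beta(y)=e^{-uy}$ both sides equal $tx(1+ut\tau)^{-2}\exp\left(-ut^2|x|^2/(1+ut\tau)\right)$, and a finite measure is determined by its Laplace transform.

Let $R_n$ have the law of $|Y|^2+t\tau|g'|^2$ when $|x|^2$ is distributed as $G_{n+1}$. The same computation gives
\begin{equation}\label{eq:lap}
\E\left[e^{-uR_n}\right]=\frac{(1+ut\tau)^{n-1}}{(1+ut)^{n+1}}\, .
\end{equation}
The ratio of two consecutive transforms is $\tau+t/(1+ut)$, which is the Laplace transform of a nonnegative variable. So $R_n$ is stochastically increasing in $n$.

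Step 3 shows that $0\le\beta_{p,t}(y)\le p/(y+\tau)$. We may thus combine (\ref{eq:one}) and (\ref{eq:bridge}) to get
\begin{equation}\label{eq:bw}
\E_\Q\langle b(t),w\rangle=\sum_j\E\left[\left(1-\frac{N_j}{p_j}\right)B_{p_j,t}(N_j)\right],\qquad B_{p,t}(n):=t\,\E\left[\beta_{p,t}(R_n)\right].
\end{equation}
As $R_1$ has the law of $tG_2$, we also have $0\le B_{p,t}(n)\le p$.

We now use the hypothesis $\E[N_j]=p_j$. For a bounded random integer $N\ge1$ with mean $p$ and any sequence $\phi$, summation by parts gives
\[
\E\left[\left(1-\frac Np\right)\phi(N)\right]=\frac1p\sum_{n\ge1}\left(\phi(n)-\phi(n+1)\right)\E\left[(N-p)\mathbf 1_{N>n}\right].
\]
Inserting (\ref{eq:ww}) and (\ref{eq:bw}) into (\ref{eq:test}), we arrive at
\begin{equation}\label{eq:key}
\Delta\ge\sum_j\sum_{n\ge1}\frac{\kappa_{p_j}(n)}{n(n+1)}\;\E\left[(N_j-p_j)\mathbf 1_{N_j>n}\right],
\end{equation}
where
\[
\kappa_p(n):=\int_0^1\left(2\lambda_t\,\frac{n(n+1)}p\left[B_{p,t}(n)-B_{p,t}(n+1)\right]-\lambda_t^2\right)dt\, .
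\]

Every expectation in (\ref{eq:key}) is nonnegative, being the covariance of two nondecreasing functions of $N_j$. If $k<p<k+1$, every integer $N$ satisfies $(N-p)\mathbf 1_{N>k}\ge(k+1-p)(N-k)$. Hence, when $k<p_j<k+1$,
\[
\E\left[(N_j-p_j)\mathbf 1_{N_j>k}\right]\ge(k+1-p_j)(p_j-k)\, .
\]
This is where integrality enters. The proposition follows from (\ref{eq:key}) once we find a weight $\lambda_t$, depending only on $k$, such that
\begin{align}
\kappa_p(n)&\ge0&&\text{for }n\ge1\text{ and }1\le p\le k+1,\label{eq:goal1}\\
p\,\kappa_p(k)&\ge0.26&&\text{for }k\le p\le k+1.\label{eq:goal2}
\end{align}

\subsection*{Step 3: comparison with a rational function}

The function $L=L_p$ is smooth on $[0,\infty)$. The heat equation for $\tau^pL(|x|^2/\tau)$ reads
\[
yL''+(1+y)L'-pL=0 .
\]
In particular $L'(0)=pL(0)$ and $(ye^yL')'=pe^yL>0$, so $L'>0$. Write $L'/L=p/(y+\chi(y))$. Then $\chi(0)=1$ and
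\begin{equation}\label{eq:ric}
y\chi'=y(p-\chi)+\chi(1-\chi)\, .
\end{equation}

We claim that $1\le\chi\le p$ and $\chi'\ge0$. For $p=1$ we have $L(y)=1+y$ and $\chi\equiv1$. Let $p>1$. At a first point where $\chi=p$, (\ref{eq:ric}) would give $\chi'<0$, which is impossible. So $\chi<p$. Differentiating (\ref{eq:ric}) gives
\[
y\chi''=p-\chi-(y+2\chi)\chi' ,
\]
and thus $\chi'(0)=(p-1)/2>0$. At a first zero of $\chi'$ we would have $\chi''>0$, which is again impossible. This proves the claim.

It follows that $L'/L\le p/(y+1)$, and that
\[
-\left(\frac{L'}L\right)'=\frac{p(1+\chi')}{(y+\chi)^2}\ge\frac p{(y+p)^2}\, .
\]
After rescaling, $\beta_{p,t}(y)-p/(y+p\tau)$ is nonincreasing in $y$. Since $R_n$ is stochastically increasing, replacing $\beta_{p,t}$ by
\[
\frac p{y+p\tau}=p\int_0^\infty e^{-u(y+p\tau)}\,du
\]
can only decrease $B_{p,t}(n)-B_{p,t}(n+1)$. Using (\ref{eq:lap}), with $v:=ut$ and $s:=\tau/t$, we obtain
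\begin{equation}\label{eq:sigma}
\frac{n(n+1)}p\left[B_{p,t}(n)-B_{p,t}(n+1)\right]\ge\sigma_t(n):=t\,n(n+1)\int_0^\infty\frac{v(1+\tau v)^{n-1}}{(1+v)^{n+2}}\,e^{-psv}\,dv\, .
\end{equation}
The substitution $\omega=(1+\tau v)/(1+v)$ gives
\[
\sigma_t(n)=\frac1t\int_\tau^1\exp\left(-ps\,\frac{1-\omega}{\omega-\tau}\right)n(n+1)\,\omega^{n-1}(1-\omega)\,d\omega\, .
\]
This is the mean of a nondecreasing function under the Beta$(n,2)$ law. Therefore $\sigma_t(n)$ is nondecreasing in $n$, and it suffices to estimate $\sigma_t(1)$ and $\sigma_t(2)$.

\subsection*{Step 4: choice of the weight}

Put $m:=2k+1\ge5$, and note that $\frac25m\le k$ and $k+1\le\frac35m$. We have $t=1/(1+s)$ and $|dt|=(1+s)^{-2}ds$. Take
\[
\lambda_t:=\tfrac45(1+s)^4e^{-ms}.
\]

\emph{The quadratic term.} We have
\[
\int_0^1\lambda_t^2\,dt=\frac{16}{25}\int_0^\infty(1+s)^6e^{-2ms}\,ds=\frac8{25m}\left(1+\sum_{i=1}^6\frac{6!}{(6-i)!\,(2m)^i}\right).
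\]
The product of $m$ and the last sum decreases with $m$, and it equals $5.3196<16/3$ at $m=5$. Thus
\begin{equation}\label{eq:quad}
\int_0^1\lambda_t^2\,dt\le\frac8{25m}+\frac{128}{75m^2}\le\frac2{3m}\, .
\end{equation}

\emph{The linear term for $n=1$.} In (\ref{eq:sigma}), substitute $\theta=1/(1+v)$. Put $D(\theta):=p+(m-p)\theta$, so that $m+pv=D(\theta)/\theta$. Dropping a factor $1+s\ge1$, integrating in $s$, and applying Jensen's inequality for the Beta$(2,2)$ law, we get
\[
2\int_0^1\lambda_t\sigma_t(1)\,dt\ge\frac85\int_0^1\frac{2\theta(1-\theta)}{D(\theta)}\,d\theta\ge\frac8{15\,D(1/2)}=\frac{16}{15(p+m)}\, .
\]
For $p\le\frac35m$, this is at least $2/(3m)$. Together with (\ref{eq:quad}) and the monotonicity of $\sigma_t(n)$, this proves (\ref{eq:goal1}).

\emph{The linear term for $n=2$.} Here $(1+s)(1+\tau v)=1+s/\theta$. Integrating in $s$ and applying Jensen's inequality for the Beta$(3,2)$ law, we get
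\[
2\int_0^1\lambda_t\sigma_t(2)\,dt=\frac85\int_0^16\theta^2(1-\theta)\left(\frac1{D(\theta)}+\frac1{D(\theta)^2}\right)d\theta\ge\frac45\left(\frac1{D(3/5)}+\frac1{D(3/5)^2}\right).
\]
Let $k\le p\le k+1$ and $\mu:=p/m\in[\frac25,\frac35]$, so that $D(3/5)=m(2\mu+3)/5$. Since $\sigma_t(k)\ge\sigma_t(2)$, the first inequality of (\ref{eq:quad}) gives
\[
m\,\kappa_p(k)\ge\frac4{2\mu+3}-\frac8{25}-\frac1m\left(\frac{128}{75}-\frac{20}{(2\mu+3)^2}\right).
\]
The last bracket is positive for $\mu\ge2/5$, so we may replace $1/m$ by $1/5$. As $\frac8{25}+\frac{128}{375}<\frac23$, we obtain
\[
p\,\kappa_p(k)\ge\frac{4\mu}{2\mu+3}+\frac{4\mu}{(2\mu+3)^2}-\frac{2\mu}3\, .
\]
Each term on the right is concave on $[\frac25,\frac35]$. The right-hand side exceeds $0.265$ at $\mu=2/5$ and exceeds $0.307$ at $\mu=3/5$. This proves (\ref{eq:goal2}) and completes the proof.
\qed

\section{Proof of Proposition \ref{prop:odd}}\label{app:odd}

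\emph{Reduction to (A1).} Let $u$ be the set of the $n$ variables in which $f$ is odd; in (i), $u$ contains all the inputs. The function $f$ is centered. The second moment of its conditional expectation can only increase if we also condition on $\varsigma$ and on the $\xi_j$ with $j\notin u$.

Given these variables, $f$ is a function of $\xi_u$ that is odd in each variable; in (i) it is a multiple of $\prod_j\xi_j$. The active variables amount to at most $r$ linear forms in $\xi_u$, and we may add forms until they span a space of dimension $r$. It is thus enough to prove both statements under (A1), with $n=d$ and $\W$ of rank $r$, and then to average. Point (i) follows from Theorem \ref{theo:opt}.

\emph{Point (ii).} Put $K_{d,r}:=\prod_{i=r+1}^d\max(1/2,r/i)$. The Bargmann transform preserves parity in each variable. By Lemma \ref{lem:barg} and density, it suffices to show that
\[
\|\phi\circ V\|^2\le K_{d,r}\|\phi\|^2
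\]
for every $V\in\C^{d\times r}$ with $V^*V=I$ and every polynomial $\phi$ that is odd in each variable. We use induction on $d$. For $d=r$, this is unitary invariance.

Let $d>r$. Some diagonal entry of $VV^*$, say $c=c_1$, is at most $r/d<1$. If $c=0$, then $\phi\circ V=0$. Otherwise, take the coordinates $(x,y)$ and the forms $\ell_i'$ of (\ref{eq:del}), and put
\[
\phi_1(z,x,y):=\phi\left(z,\ell_2'(x,y),\dots,\ell_d'(x,y)\right),\qquad z\in\C .
\]
Applying the induction hypothesis to the coefficient of each power of $z$ gives $\|\phi_1\|^2\le K_{d-1,r}\|\phi\|^2$. Moreover,
\[
\phi\circ V(x,y)=\phi_1\left(\sqrt c\,x,\sqrt{1-c}\,x,y\right).
\]
This substitution acts on the part of $\phi_1$ of degree $q$ in $(z,x)$ as
\[
\sum_{i\text{ odd}}a_i(y)\frac{z^ix^{q-i}}{\sqrt{i!\,(q-i)!}}\quad\longmapsto\quad\frac{x^q}{\sqrt{q!}}\sum_{i\text{ odd}}a_i(y)\sqrt{\binom qic^i(1-c)^{q-i}}\, .
\]
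By the Cauchy--Schwarz inequality, the squared norm is multiplied by at most
\[
\sum_{i\text{ odd}}\binom qic^i(1-c)^{q-i}=\frac{1-(1-2c)^q}2\le\max\left(\frac12,\frac rd\right).
\]
Different values of $q$ give orthogonal terms, which completes the induction. Finally, the factors of $K_{n,r}$ with $i\ge2r$ equal $1/2$ and the others are at most one, so $K_{n,r}\le2^{2r-1-n}$.
\qed

\end{appendices}

\end{document}
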